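# A Short Proof of Hari's Convergence Theorem for the Block Jacobi Method for the Positive Definite Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Hari's convergence theorem for the block Jacobi method for $\mathbf{A}x=\lambda\mathbf{B}x$, where $\mathbf{A}$, $\mathbf{B}$ are real symmetric and $\mathbf{B}$ is positive definite. The theorem assumes that the pivot strategy is generalized serial and that the smallest singular value of the first pivot diagonal block of the transformations eventually stays away from zero. Under these two assumptions the iterates tend to diagonal form for every kernel algorithm. They tend to a fixed pair $(\boldsymbol{\Lambda},\mathbf{I})$ if the kernel is a convergent HZ or CJ method. The proof replaces the theory of Jacobi operators by Hadamard's inequality and compactness. Under the same assumptions, it also gives a fixed limit for any kernel that sorts each of the two new diagonal blocks.

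**Keywords** generalized eigenvalue problem · block Jacobi method · global convergence · Hadamard's inequality

**Mathematics Subject Classification** 65F15

## 1 Introduction

The subject of this paper is the block Jacobi method for the positive definite generalized eigenvalue problem (PGEP)

$$\mathbf{A}x=\lambda\mathbf{B}x,\qquad x\neq0,$$

with real symmetric $\mathbf{A}$ and symmetric positive definite $\mathbf{B}$. The method is of practical interest because it is rich in matrix products and parallelizes well [13], [14].

Convergence proofs for cyclic Jacobi methods go back to Forsythe and Henrici [5], who required the cosines of the rotation angles to stay away from zero. Drmač [3] introduced the corresponding condition for block rotations. Hari [9, Theorem 3.7] proved that, under such a condition, the PGEP block method converges to diagonal form for all generalized serial strategies of [10]. If the kernel algorithm is a convergent Hari–Zimmermann (HZ) or Cholesky–Jacobi (CJ) method, it is then globally convergent.

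Most of the work behind that theorem lies outside [9]. The first assertion rests on norm bounds for products of block Jacobi operators and on a perturbation theorem for Jacobi-type processes [7], [10]. The second rests on the analysis of the element-wise methods in [8]. The later work on complex matrices [1], [11] also uses Jacobi operators.

We prove the whole theorem without any of these results, in three steps.

1. One determinant identity, applied to $\mathbf{B}$ and to a positive definite shift $\mathbf{A}+c\mathbf{B}$, shows that both pivot submatrices tend to diagonal form.
2. Every limit of the iteration is therefore an orthogonal process which only meets pivot blocks that are already zero. A short induction shows that such a process consists of block diagonal matrices.
3. The identity from the first step also holds inside the kernel, and this prevents the diagonal elements from moving between eigenvalues.

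The ingredients have a history. The determinant measure is used for $\mathbf{B}$ in [8], [9], for the ordinary Jacobi method on a positive definite matrix in [2], and for joint diagonalization in [4], [15]. Passing to a limit process is the idea of LaSalle's invariance principle [12]. Our induction is the zero-pivot case of the column recurrence that is estimated in [10] and [11, Theorem 3.1]. Reordering commuting steps and shifting the cycle come from [6], [16], and tying diagonal elements to eigenvalues is the argument of [5], [8]. Our contribution is to combine these ideas so that the estimates for a sweep become unnecessary.

Section 2 describes the method and the strategies. Section 3 contains the proof, and Section 4 comments on its scope.

## 2 Block Jacobi Methods for PGEP

Fix a partition $n=n_1+\dots+n_m$, $m\ge2$, and divide matrices of order $n$ into blocks accordingly: $\mathbf{H}=(H_{rs})$, with $H_{rs}$ of size $n_r\times n_s$. For a *pivot pair* $(i,j)$, $i<j$, the *pivot block* of $\mathbf{H}$ is $H_{ij}$ and the *pivot submatrix* is

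$$\hat{\mathbf{H}}=\begin{bmatrix}H_{ii}&H_{ij}\\ H_{ji}&H_{jj}\end{bmatrix}.$$

An *elementary block matrix* is a nonsingular matrix that agrees with the identity outside its pivot submatrix.

A preliminary block diagonal congruence turns $(\mathbf{A},\mathbf{B})$ into a pair $(\mathbf{A}^{(0)},\mathbf{B}^{(0)})$ with diagonal $A^{(0)}_{rr}$ and with $B^{(0)}_{rr}=I_{n_r}$ for all $r$. In step $k\ge0$ the block Jacobi method takes a pivot pair $(i(k),j(k))$ and sets

$$\mathbf{A}^{(k+1)}=[\mathbf{Z}^{(k)}]^T\mathbf{A}^{(k)}\mathbf{Z}^{(k)},\qquad \mathbf{B}^{(k+1)}=[\mathbf{Z}^{(k)}]^T\mathbf{B}^{(k)}\mathbf{Z}^{(k)}.\tag{2.1}$$

Here $\mathbf{Z}^{(k)}$ is an elementary block matrix for that pair, and

$$[\hat{\mathbf{Z}}^{(k)}]^T\hat{\mathbf{A}}^{(k)}\hat{\mathbf{Z}}^{(k)}=\hat{\boldsymbol{\Lambda}}^{(k)},\qquad [\hat{\mathbf{Z}}^{(k)}]^T\hat{\mathbf{B}}^{(k)}\hat{\mathbf{Z}}^{(k)}=\mathbf{I},\tag{2.2}$$

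with $\hat{\boldsymbol{\Lambda}}^{(k)}$ diagonal. It follows that

$$A^{(k)}_{rr}\ \text{is diagonal},\qquad B^{(k)}_{rr}=I_{n_r},\qquad 1\le r\le m,\quad k\ge0.\tag{2.3}$$

The procedure that solves (2.2) is the *kernel algorithm*. The HZ and CJ kernels [8] are element-wise Jacobi methods, whose steps we call *inner steps*. An inner step selects corresponding $2\times2$ principal submatrices $\tilde A$ and $\tilde B=\begin{bmatrix}1&b\\ b&1\end{bmatrix}$ and applies the congruence with

$$C\begin{bmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{bmatrix},\qquad C^T\tilde BC=I_2,\qquad |\theta|\le\frac{\pi}{4},\tag{2.4}$$

where the rotation diagonalizes $C^T\tilde AC$. The HZ method takes $C=\tilde B^{-1/2}$ (see also [13, Section 2.1.2]). The CJ methods take the inverse of an upper or lower triangular Cholesky factor of $\tilde B$. In all cases $C\to I_2$ as $b\to0$.

Such a kernel is *convergent* if its iterates reach, or tend to, a pair consisting of a diagonal matrix and the identity. That diagonal matrix is $\hat{\boldsymbol{\Lambda}}^{(k)}$. The order of the inner steps plays no other role below.

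### 2.1 Pivot Strategies

A cyclic strategy repeats a fixed ordering of the $M=m(m-1)/2$ pairs $(i,j)$, $1\le i<j\le m$. We call an ordering *column-wise* if it runs through the columns $j=2,\dots,m$ in turn, listing the pairs $(1,j),\dots,(j-1,j)$ of each column in any order. Consider four operations on orderings:

- **(O1)** a cyclic shift;
- **(O2)** a renumbering of the indices $1,\dots,m$, with pairs regarded as unordered;
- **(O3)** reversal;
- **(O4)** an interchange of two adjacent pairs that have no common index.

Each operation is undone by one of the same kind. An ordering, and the strategy it defines, is *generalized serial* if finitely many of these operations make it column-wise. This is the class of [10]; see also [1, Section 4]. The row-wise orderings that appear in the definition there become column-wise under the renumbering $r\mapsto m+1-r$.

## 3 The Global Convergence

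We write $S(H)=\|H-\operatorname{diag}(H)\|_F$ for the off-norm and put $S(A,B)=[S^2(A)+S^2(B)]^{1/2}$. Let $\mathscr{L}$ be the finite set of diagonal matrices whose diagonal lists the eigenvalues of $(\mathbf{A},\mathbf{B})$, with multiplicities, in some order.

**Definition 3.1** The method *converges to diagonal form* on $(\mathbf{A},\mathbf{B})$ if $S(\mathbf{A}^{(k)},\mathbf{B}^{(k)})\to0$. It is *convergent* on $(\mathbf{A},\mathbf{B})$ if $(\mathbf{A}^{(k)},\mathbf{B}^{(k)})\to(\boldsymbol{\Lambda},\mathbf{I})$ for some $\boldsymbol{\Lambda}\in\mathscr{L}$. *Global* convergence means convergence on every pair.

For a positive definite matrix $H=(h_{pq})$ let

$$\eta(H)=\frac{\det H}{\prod_p h_{pp}}.$$

Hadamard's inequality says that $0<\eta(H)\le1$.

**Lemma 3.2** *Let $\hat H$ be a principal submatrix of a positive definite matrix $H$. Let $Z$ be the identity matrix with a nonsingular $\hat Z$ inserted in the position of $\hat H$. If $\hat Z^T\hat H\hat Z$ is diagonal, then*

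$$\eta(H)=\eta(\hat H)\,\eta(Z^THZ).\tag{3.1}$$

*Proof* The congruence multiplies $\det H$ by $(\det\hat Z)^2$. It leaves the diagonal elements outside $\hat H$ unchanged. The product of those inside $\hat H$ changes from $\det\hat H/\eta(\hat H)$ to $(\det\hat Z)^2\det\hat H$. Hence $\eta$ is divided by $\eta(\hat H)$. $\square$

In particular, such a congruence never decreases $\eta$. Taking $\hat H$ of order two in (3.1) also gives $\eta(H)\le1-h_{pq}^2/(h_{pp}h_{qq})$ for $p\ne q$. So, for positive definite matrices of order at most $n$ whose diagonal elements lie in a fixed interval $[1,\gamma]$,

$$\eta(H)\to1\quad\Longleftrightarrow\quad S(H)\to0,\tag{3.2}$$

the implication from right to left being continuity of the determinant.

Choose $c$ and $\gamma$ so that $\mathbf{B}\preceq\mathbf{A}+c\mathbf{B}\preceq\gamma\mathbf{B}$ in the positive semidefinite order. Call a pair $(\mathbf{A}',\mathbf{B}')$ *normalized* if it is congruent to $(\mathbf{A},\mathbf{B})$ and $\mathbf{B}'$ has unit diagonal. All iterates are normalized. We need two facts about such pairs.

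- **(N1)** The matrices $\mathbf{B}'$ and $\mathbf{A}'+c\mathbf{B}'$ are positive definite with diagonal elements in $[1,\gamma]$, because congruence preserves the semidefinite order. In particular, the normalized pairs form a bounded set.
- **(N2)** If normalized pairs tend to $(\boldsymbol{\Lambda},\mathbf{I})$ with $\boldsymbol{\Lambda}$ diagonal, then $\boldsymbol{\Lambda}\in\mathscr{L}$, because the polynomial $\det(\mathbf{A}'-\lambda\mathbf{B}')/\det\mathbf{B}'$ is the same for all of them.

**Lemma 3.3** *Under any pivot strategy, $S(\hat{\mathbf{A}}^{(k)},\hat{\mathbf{B}}^{(k)})\to0$ and the matrices $\mathbf{Z}^{(k)}$ are bounded.*

*Proof* Let $\mathbf{H}^{(k)}$ stand for either $\mathbf{B}^{(k)}$ or $\mathbf{A}^{(k)}+c\mathbf{B}^{(k)}$. By (2.2) and Lemma 3.2, the sequence $\eta(\mathbf{H}^{(k)})$ is nondecreasing in $(0,1]$, so it has a positive limit. Therefore

$$\eta(\hat{\mathbf{H}}^{(k)})=\eta(\mathbf{H}^{(k)})/\eta(\mathbf{H}^{(k+1)})\to1,$$

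and (3.2) gives $S(\hat{\mathbf{H}}^{(k)})\to0$. This proves the first claim. Since $\hat{\mathbf{B}}^{(k)}-\mathbf{I}\to0$, the second equation in (2.2) bounds $\hat{\mathbf{Z}}^{(k)}$. $\square$

The next definition describes what is left of the iteration in the limit.

**Definition 3.4** A step $\mathbf{H}\mapsto\mathbf{U}^T\mathbf{H}\mathbf{U}$ on a symmetric matrix, with pivot pair $(i,j)$, is *idle* if

- **(a)** $\mathbf{U}$ is an orthogonal elementary block matrix, and $U_{ii}$, $U_{jj}$ are nonsingular;
- **(b)** the pivot block is zero both before and after the step.

An *idle process* for an ordering $\mathcal{O}$ is a two-sided sequence $\mathbf{H}_{\ell+1}=\mathbf{U}_\ell^T\mathbf{H}_\ell\mathbf{U}_\ell$, $\ell\in\mathbb{Z}$, of idle steps whose pivot pairs run periodically through $\mathcal{O}$.

**Lemma 3.5** *For any partition, all matrices of an idle process for a generalized serial ordering are block diagonal.*

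*Proof* Applied to a block diagonal matrix, a step can fill only the pivot block and its transpose. By (b), therefore,

$$\text{an idle step preserves block diagonal form.}\tag{3.3}$$

The inverse of an idle step is idle, so it suffices to find one block diagonal $\mathbf{H}_\ell$.

Each of (O1)–(O4) turns an idle process into an idle process for the new ordering. For (O1), translate $\ell$. For (O2), renumber the block rows and columns. For (O3), run the process backwards with the matrices $\mathbf{U}_\ell^T$. For (O4), interchange the two steps in every period: their transformations commute, and neither step alters the pivot submatrix of the other. In each case the new process shares a matrix with the old one, up to renumbering. So we may assume that the ordering is column-wise.

Follow one sweep. We show by induction on $j$ that the leading $j\times j$ block submatrix is block diagonal once the columns up to $j$ have been processed. For $j=1$ there is nothing to prove.

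Let $\mathbf{H}=(H_{rs})$ be the matrix at the start of column $j\ge2$, so that $H_{rs}=0$ for distinct $r,s<j$. Fix $r<j$, and consider a step $(s,j)$ of this column that precedes $(r,j)$. Neither $r$ nor $s$ has yet been a pivot index in this column, so the block in position $(r,s)$ is still zero. Hence this step changes the block $X$ in position $(r,j)$ into

$$0\cdot U_{sj}+XU_{jj}=XU_{jj}.$$

When $(r,j)$ becomes the pivot pair, the pivot block is thus $H_{rj}$ times a product of nonsingular matrices. By (b) it is zero, so $H_{rj}=0$.

The leading $j\times j$ block submatrix is therefore block diagonal already at the start of column $j$. The steps of that column act on it as idle steps, so by (3.3) it remains block diagonal. The case $j=m$ proves the lemma. $\square$

We come to the main theorem.

**Theorem 3.6** (Hari [9, Theorem 3.7]) *Let $\mathbf{A}$, $\mathbf{B}$ be real symmetric, with $\mathbf{B}$ positive definite. Apply the block Jacobi method under a generalized serial strategy, and suppose that*

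$$\liminf_{k\to\infty}\sigma_{\min}\big(Z^{(k)}_{i(k)i(k)}\big)>0.\tag{3.4}$$

*(i) For every kernel algorithm, the method converges to diagonal form.*

*(ii) If the kernel is a convergent HZ or CJ method, then $(\mathbf{A}^{(k)},\mathbf{B}^{(k)})\to(\boldsymbol{\Lambda},\mathbf{I})$ for some $\boldsymbol{\Lambda}\in\mathscr{L}$.*

Condition (3.4) is assumed in both parts, as it is in [9], where the second assertion is deduced from the first.

*Proof* (i) Take any sequence of indices $k_t\to\infty$. By (N1), Lemma 3.3 and a diagonal argument, we can pass to a subsequence for which all $k_t$ are congruent modulo $M$ and the limits

$$(\mathbf{A}_\ell,\mathbf{B}_\ell,\mathbf{U}_\ell)=\lim_{t\to\infty}\big(\mathbf{A}^{(k_t+\ell)},\mathbf{B}^{(k_t+\ell)},\mathbf{Z}^{(k_t+\ell)}\big),\qquad \ell\in\mathbb{Z},\tag{3.5}$$

exist. They satisfy $\mathbf{A}_{\ell+1}=\mathbf{U}_\ell^T\mathbf{A}_\ell\mathbf{U}_\ell$ and $\mathbf{B}_{\ell+1}=\mathbf{U}_\ell^T\mathbf{B}_\ell\mathbf{U}_\ell$, and the pivot pairs run through a shift of the given ordering.

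These steps are idle. The pivot blocks vanish before each step by Lemma 3.3, and after it by (2.2). Since $\hat{\mathbf{B}}_\ell=\mathbf{I}$, relation (2.2) also shows that $\mathbf{U}=\mathbf{U}_\ell$ is orthogonal. Its block $U_{ii}$ is nonsingular by (3.4). So is $U_{jj}$, because orthogonality gives

$$\sigma_{\min}^2(U_{jj})=1-\|U_{ij}\|_2^2=\sigma_{\min}^2(U_{ii}).$$

By Lemma 3.5 all $\mathbf{A}_\ell$ and $\mathbf{B}_\ell$ are block diagonal, and by (2.3) they are diagonal. The sequence $k_t$ was arbitrary, so $S(\mathbf{A}^{(k)},\mathbf{B}^{(k)})\to0$.

(ii) Regard each inner step as a congruence of the whole pair of order $n$. The *inner pairs* of step $k$ are $(\mathbf{A}^{(k)},\mathbf{B}^{(k)})$ and the pairs that the successive inner steps produce from it. They are normalized, and the diagonals of their first matrices reach, or tend to, the diagonal of $\mathbf{A}^{(k+1)}$.

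By Lemma 3.2, every inner pair $(\mathbf{A}',\mathbf{B}')$ of step $k$ satisfies

$$\eta(\mathbf{B}')\ge\eta(\mathbf{B}^{(k)}),\qquad \eta(\mathbf{A}'+c\mathbf{B}')\ge\eta(\mathbf{A}^{(k)}+c\mathbf{B}^{(k)}).$$

The right-hand sides tend to $1$ by (i) and (3.2). Using (3.2) again, we get $S(\mathbf{A}',\mathbf{B}')=o(1)$. Here and below, $o(1)$ refers to $k\to\infty$ and is uniform over the inner pairs of step $k$. There are two consequences.

- **(α)** The distance from $\operatorname{diag}(\mathbf{A}')$ to $\mathscr{L}$ is $o(1)$. Otherwise, by (N1), some sequence of inner pairs would tend to a pair $(\boldsymbol{\Lambda},\mathbf{I})$ with diagonal $\boldsymbol{\Lambda}\notin\mathscr{L}$, contrary to (N2).
- **(β)** An inner step changes $\operatorname{diag}(\mathbf{A}')$ by $o(1)$. Indeed, in (2.4) we have $C=I_2+o(1)$, so $C^T\tilde AC=\tilde A+o(1)$, and the off-diagonal element $e$ of this matrix is $o(1)$. The Jacobi rotation then changes its diagonal elements by $\pm e\tan\theta$, and $|\tan\theta|\le1$.

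Choose $\delta>0$ so that distinct members of $\mathscr{L}$ are at least $3\delta$ apart. Choose $k_0$ so that the quantities in (α) and (β) are less than $\delta$ for all $k\ge k_0$. From step $k_0$ on, a diagonal that lies within $\delta$ of some $\boldsymbol{\Lambda}\in\mathscr{L}$ still lies within $\delta$ of the same $\boldsymbol{\Lambda}$ after an inner step, since it cannot reach the $\delta$-neighbourhood of another member. This persists through the kernel run and in its limit.

Hence $\|\operatorname{diag}(\mathbf{A}^{(k)})-\boldsymbol{\Lambda}\|_F\le\delta$ for a single $\boldsymbol{\Lambda}\in\mathscr{L}$ and all $k\ge k_0$. Now (α) and (i) give $(\mathbf{A}^{(k)},\mathbf{B}^{(k)})\to(\boldsymbol{\Lambda},\mathbf{I})$. $\square$

Condition (3.4) can be enforced by permuting the columns of $\hat{\mathbf{Z}}^{(k)}$ after the kernel has finished [9, Lemma 3.4]. Such a permutation may reorder the diagonal in every step, and the combined procedure is no longer a pure HZ or CJ kernel. The following corollary handles this case, and all other kernels, by sorting inside each block. That sorting does not affect (3.4). Sorting as a way to obtain convergence is suggested at the end of [9, Section 3].

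**Corollary 3.7** *Under the assumptions of Theorem 3.6, let the kernel be arbitrary. Suppose that in every step each of the two diagonal blocks of $\hat{\boldsymbol{\Lambda}}^{(k)}$ has a nonincreasing diagonal. Then the method is convergent on $(\mathbf{A},\mathbf{B})$.*

*Proof* After the first sweep all diagonal blocks of $\mathbf{A}^{(k)}$ are sorted. In any limit (3.5), the matrices $\mathbf{A}_0$, $\mathbf{A}_1$ are diagonal and $\mathbf{A}_0\mathbf{U}_0=\mathbf{U}_0\mathbf{A}_1$. All diagonal blocks of $\mathbf{U}_0$ are nonsingular, so corresponding diagonal blocks of $\mathbf{A}_0$ and $\mathbf{A}_1$ are similar. Being sorted, they are equal.

Thus $\mathbf{A}^{(k+1)}-\mathbf{A}^{(k)}\to0$. The sequence $\mathbf{A}^{(k)}$ is bounded, and by Theorem 3.6(i) and (N2) its accumulation points lie in the finite set $\mathscr{L}$. Hence it converges to a member of $\mathscr{L}$, while $\mathbf{B}^{(k)}\to\mathbf{I}$. $\square$

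**Remark 3.8** By (3.3), the induction in Lemma 3.5 is unaffected if column $j$ is followed by any finite list of additional pairs with both indices at most $j$. So Theorem 3.6 and Corollary 3.7 also hold for the quasi-cyclic strategies obtained in this way, and for their images under (O1)–(O4); compare [10, Section 4]. One only replaces $M$ by the period.

## 4 Conclusions and Future Work

Both assertions of Hari's theorem follow from the identity (3.1) and the study of idle processes. The proof uses no earlier convergence result. It is qualitative, and unlike the operator theory of [10] it gives no explicit contraction factor for a sweep.

The pivot strategy enters only through Lemma 3.5. Theorem 3.6 therefore extends to every cyclic ordering whose idle processes are all block diagonal, and it would be useful to characterize those orderings. We have not decided whether (3.4) can be dropped for the HZ and CJ kernels.

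## References

1. Begović Kovač, E., Hari, V.: Convergence of the complex block Jacobi methods under the generalized serial pivot strategies. arXiv:2401.00533 (2024).
2. Demmel, J., Veselić, K.: Jacobi's method is more accurate than QR. SIAM J. Matrix Anal. Appl. 13, 1204–1245 (1992).
3. Drmač, Z.: A global convergence proof for cyclic Jacobi methods with block rotations. SIAM J. Matrix Anal. Appl. 31(3), 1329–1350 (2009).
4. Flury, B.N., Gautschi, W.: An algorithm for simultaneous orthogonal transformation of several positive definite symmetric matrices to nearly diagonal form. SIAM J. Sci. Stat. Comput. 7, 169–184 (1986).
5. Forsythe, G.E., Henrici, P.: The cyclic Jacobi method for computing the principal values of a complex matrix. Trans. Amer. Math. Soc. 94, 1–23 (1960).
6. Hansen, E.R.: On cyclic Jacobi methods. J. Soc. Indust. Appl. Math. 11, 448–459 (1963).
7. Hari, V.: Convergence to diagonal form of block Jacobi-type methods. Numer. Math. 129(3), 449–481 (2015).
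8. Hari, V.: Globally convergent Jacobi methods for positive definite matrix pairs. Numer. Algorithms 79(1), 221–249 (2018).
9. Hari, V.: On the global convergence of the block Jacobi method for the positive definite generalized eigenvalue problem. Manuscript, University of Zagreb. Statement numbers refer to this version.
10. Hari, V., Begović Kovač, E.: Convergence of the cyclic and quasi-cyclic block Jacobi methods. Electron. Trans. Numer. Anal. 46, 107–147 (2017).
11. Hari, V., Begović Kovač, E.: On the convergence of complex Jacobi methods. arXiv:1810.12720 (2018).
12. LaSalle, J.P.: The Stability of Dynamical Systems. SIAM, Philadelphia (1976).
13. Novaković, V., Singer, S.: Implicit Hari–Zimmermann algorithm for the generalized SVD on the GPUs. arXiv:1909.00101 (2019).
14. Novaković, V., Singer, S., Singer, S.: Blocking and parallelization of the Hari–Zimmermann variant of the Falk–Langemeyer algorithm for the generalized SVD. Parallel Comput. 49, 136–152 (2015).
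15. Pham, D.T.: Joint approximate diagonalization of positive definite Hermitian matrices. SIAM J. Matrix Anal. Appl. 22, 1136–1152 (2001).
16. Shroff, G., Schreiber, R.: On the convergence of the cyclic Jacobi method for parallel block orderings. SIAM J. Matrix Anal. Appl. 10, 326–346 (1989).
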